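\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The local minima of the cost of communication\\ and the fate of Zipf's law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of information theoretic models attributes Zipf's rank-frequency law and a vocabulary learning bias to a single cause. That cause is the minimization of a cost that rewards word-meaning mutual information, with weight $\lambda$, and penalizes word entropy, with weight $1-\lambda$. The global minima of the cost do not single out Zipf's law, and it was suggested in 2007 that the law could come from its local minima. Here we examine this suggestion on arbitrary word-meaning networks. In the model considered, any link can be added or deleted, and the probability of a link is proportional to the product of the degrees of its ends raised to a power $\phi\geq 0$. Real language has been argued to have $\lambda\leq 1/2$ and $\phi=1$. We prove that every local minimum is global when $\lambda\leq 1/2$ and $\phi\leq 1$. If in addition $\lambda<1/2$, it has just one word. The reason is that the probability distribution of a network is a mixture of those obtained by deleting one link, a property that holds for all networks with two or more links if and only if $\phi\leq 1$. For every $\phi>\sqrt2$ we construct local minima that are not global, for $\lambda$ close to $1/2$. Nevertheless, if $\lambda<1/2$ and $\phi$ is arbitrary, or if $1/2<\lambda<1$ and $\phi\leq1$, no local minimum with a sufficiently large vocabulary follows Zipf's law with a given exponent $\alpha\geq 1$, even up to a given constant factor at every rank.

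\medskip\noindent
\textbf{Keywords:} Zipfian laws $\cdot$ least effort $\cdot$ local minima $\cdot$ vocabulary learning $\cdot$ information theory $\cdot$ quantitative linguistics
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A communication system binds forms, such as words or gestures, to counterparts, such as meanings. In human language, forms are used very unevenly: the frequency of the $i$-th most frequent word is roughly proportional to $i^{-\alpha}$, with $\alpha\approx1$. \citet{Zipf1949} read this rank-frequency law as a balance between a pressure for few words and a pressure for words that tell meanings apart. If he was right, a Zipfian vocabulary should be a state where those pressures come to rest. Here we ask whether this is so in a well-known formalization of his proposal.

\subsection{A family of optimization models and its minima}

\citet{Ferrer2003} represented a lexicon as a bipartite graph of forms and counterparts, and let it evolve by random changes of links that are kept when they lower a cost. In its current form, the cost is
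\begin{equation}
\Omega=-\lambda I(S,R)+(1-\lambda)H(S),\qquad 0\leq\lambda\leq1,
\label{eq:cost}
\end{equation}
where $I(S,R)$ is the mutual information between forms and counterparts and $H(S)$ is the entropy of forms. In that first model, all counterparts are equally likely. In a second model, all links are equally likely \citep{Ferrer2005}. For both, simulations were reported to give Zipf's law near the transition between a phase without communication and a phase of perfect communication.

The family has since been applied to other phenomena. \citet{Ferrer2017} derived from $\Omega$ the tendency of children to attach a new word to a meaning that has no word yet \citep{Markman1988}. \citet{Vitevitch2018} made the probability of a link proportional to the product of the degrees of its ends raised to a power $\phi$. The second model is the case $\phi=0$. With $\phi=1$ and no synonyms, the number of meanings of a word is proportional to the square root of its frequency, which is Zipf's meaning-frequency law \citep{Zipf1945}. \citet{Carrera2021} showed that the learning bias can be reversed when $\phi>0$, and derived formulae for the change of the entropies after one link is added or deleted. They point to $\phi=1$ and $\lambda\leq1/2$ as the plausible values for real language. Their model is the subject of this article.

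The original claim of the family, that minimizing $\Omega$ produces the rank-frequency law, has remained unsettled. In the first two models, the global minima have a single word when $\lambda<1/2$ and equally likely words when $\lambda>1/2$ \citep{Ferrer2007}. At $\lambda=1/2$ all lexicons without synonyms are optimal, and the typical one is not Zipfian \citep{Prokopenko2010,Dickman2012}. A numerical survey of the space of lexicons has added to the doubts \citep{Seoane2018}.

There is a natural reply to these objections: neither a language nor a simulation needs to find a global minimum. \citet{Ferrer2007} suggested that Zipf's law could be a consequence of the \emph{local} minima of $\Omega$. We will call this the \emph{local minimum hypothesis}. \citet{Dickman2012} tested it numerically on the first model. At $\lambda=1/2$ their runs reached global minima, but for $\lambda<1/2$ the outcome depended on the initial state and on the running time. We know of no previous proof for or against the hypothesis. It looks most promising when $\phi>0$, because then a link that is costly in itself may be worth keeping for the weight that it gives to its neighbors.

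\subsection{Overview of the present article}

We determine all local minima when $\lambda\leq1/2$ and $\phi\leq1$, for graphs of any size and shape, and find that the hypothesis is false there. We then exclude Zipf's law for large vocabularies in a much wider part of the phase space. Table~\ref{tab:summary} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{llp{7.6cm}l}
\hline
$\lambda$ & $\phi$ & Local minima & \\
\hline
$\lambda<1/2$ & $\phi\leq1$ & exactly the lexicons with one word & Theorem \ref{thm:global}\\
$\lambda=1/2$ & $\phi\leq1$ & exactly the lexicons without synonyms & Theorem \ref{thm:global}\\
$\lambda<1/2$ & any & not Zipfian with $\alpha\geq1$ if the vocabulary is large & Theorem \ref{thm:zipf}\\
$1/2<\lambda<1$ & $\phi\leq1$ & not Zipfian with $\alpha\geq1$ if the vocabulary is large & Theorem \ref{thm:zipf}\\
near $1/2$ & $\phi>\sqrt2$ & some are not global, for suitable repertoire sizes & Theorem \ref{thm:traps}\\
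\hline
\end{tabular}
\caption{\label{tab:summary}The local minima of $\Omega$ under the addition or deletion of one link.}
\end{table}

Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the results and the ideas behind them, and closes with a short treatment of the first model. Section~\ref{sec:discussion} discusses their consequences and limits. Complete proofs are in Appendices \ref{app:model}--\ref{app:first}.

\section{The mathematical model}
\label{sec:model}

We adopt the model and the terminology of \citet{Carrera2021}. Logarithms are natural.

\paragraph{Skeleton ($E$).} There are $n$ forms $s_i$ and $m$ counterparts $r_j$. A skeleton is a non-empty set $E$ of links $e=(s_i,r_j)$. The degree of $s_i$ is $\mu_i$ and that of $r_j$ is $\omega_j$. Forms and counterparts may be unlinked. The \emph{vocabulary size} $V$ is the number of linked forms. A skeleton has \emph{synonyms} if $\omega_j\geq2$ for some $j$.

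\paragraph{Flesh ($p$).} Given $\phi\geq0$, the link $e=(s_i,r_j)$ has weight
\[
w_e=w_{ij}=(\mu_i\omega_j)^\phi ,
\]
and pairs that are not links have weight zero. Put $x_i=\sum_jw_{ij}$, $y_j=\sum_iw_{ij}$ and $W=\sum_ew_e$. Then
\[
p(s_i,r_j)=w_{ij}/W,\qquad p(s_i)=x_i/W,\qquad p(r_j)=y_j/W .
\]

\paragraph{The cost of communication ($\Omega$).} As $I(S,R)=H(S)-H(S|R)$, Eq.~\ref{eq:cost} reads
\begin{equation}
\Omega=(1-2\lambda)H(S)+\lambda H(S|R).
\label{eq:cost2}
\end{equation}
Hence the minimum of $\Omega$ is zero when $\lambda\leq1/2$. For $\lambda<1/2$ it is attained exactly when $V=1$, and for $\lambda=1/2$ exactly when there are no synonyms.

\paragraph{Mutations and local minima.} A mutation adds or deletes one link, leaving the skeleton non-empty. A skeleton is a \emph{local minimum} if no mutation lowers $\Omega$, and a \emph{strict} local minimum if all mutations raise it. Allowing further moves, such as changing several links at once, can only reduce the set of local minima.

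A superscript $e$ marks the value of a quantity after deleting the link $e$. A deletion also weakens the adjacent links. Put $d(1)=0$ and $d(k)=1-(1-1/k)^\phi$ for $k\geq2$. Then, for $e,f\in E$,
\begin{equation}
w^e_f=(1-L_{ef})\,w_f,\qquad
L_{ef}=\begin{cases}
1&\text{if }e=f,\\
d(\mu_i)&\text{if $e\neq f$ share the form }s_i,\\
d(\omega_j)&\text{if $e\neq f$ share the counterpart }r_j,\\
0&\text{otherwise.}
\end{cases}
\label{eq:L}
\end{equation}
The matrix $L$ is symmetric.

\paragraph{Zipf's law.} Number the linked forms by decreasing probability. Given $\alpha>0$ and $K\geq1$, we call a skeleton \emph{$(\alpha,K)$-Zipfian} if
\begin{equation}
K^{-1}i^{-\alpha}\leq \frac{p(s_i)}{p(s_1)}\leq K\,i^{-\alpha}\qquad\text{for }1\leq i\leq V.
\label{eq:zipf}
\end{equation}
The factor $K$ accommodates rounding, ties and shifted laws of the form $(i+b)^{-\alpha}$.

\section{Results}
\label{sec:results}

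\subsection{The exponent $\phi$ does not exceed one}

When $\phi=0$, deleting a link uniformly at random leaves the flesh unchanged on average. When $\phi>0$ this is no longer true in general, because links in crowded parts of the skeleton are weakened more than the others. Our first result says exactly when the imbalance can always be corrected by deleting some links more often than others.

\begin{theorem}
\label{thm:mixture}
If $0\leq\phi\leq1$, every skeleton with at least two links has a probability distribution $\pi$ on its links such that
\[
p=\sum_{e\in E}\pi_e\,p^e .
\]
If $\phi>1$, the path with three links has no such distribution.
\end{theorem}

The proof chooses deletion rates so that every link loses weight at relative rate one. A link loses weight through its own deletion and through deletions at each of its two ends. For $\phi\leq1$, each end contributes at most $\phi/(1+\phi)\leq1/2$, so the two ends never overshoot together. The last exponent for which this works is the one that gives the meaning-frequency law.

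For $\lambda\leq1/2$, $\Omega$ is a concave function of $p$, so some deletion does not raise it. An analysis of the case of equality gives the following.

\begin{theorem}
\label{thm:global}
Let $0\leq\phi\leq1$ and $0\leq\lambda\leq1/2$. Every skeleton that is not a global minimum of $\Omega$ has a link whose deletion strictly lowers $\Omega$. Thus, for all $n$ and $m$, the local minima are the skeleta with $V=1$ if $\lambda<1/2$, and the skeleta without synonyms if $\lambda=1/2$.
\end{theorem}

Consider any algorithm that proposes every mutation with probability bounded away from zero and accepts exactly the proposals that lower $\Omega$. As there are finitely many skeleta, it reaches a global minimum with probability one under the conditions of Theorem~\ref{thm:global}. For $\lambda<1/2$ it ends with one word, however close $\lambda$ is to $1/2$. Theorems \ref{thm:mixture} and \ref{thm:global} are proved in Appendix~\ref{app:model}.

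\subsection{Zipf's law in large vocabularies}

Outside the range of Theorem~\ref{thm:global} we do not have a list of the local minima, but Zipf's law can be excluded without one.

\begin{theorem}
\label{thm:zipf}
Let $\alpha\geq1$ and $K\geq1$. Suppose that
\begin{enumerate}
\item[(i)] $0\leq\lambda<1/2$ and $\phi\geq0$, or
\item[(ii)] $1/2<\lambda<1$ and $0\leq\phi\leq1$.
\end{enumerate}
There is a number $V_0$, depending only on $\alpha$, $K$, $\lambda$ and $\phi$, such that no $(\alpha,K)$-Zipfian skeleton with $V\geq V_0$ is a local minimum of $\Omega$.
\end{theorem}

In case (i) with $\phi>1$, a Zipfian skeleton that resists all deletions can be improved by an addition (Appendix~\ref{app:low}). If $\alpha=1$, one of the most frequent forms gains from taking another counterpart. If $\alpha>1$, the rarest form does.

In case (ii) the cost is not concave, but deletions still suffice (Appendix~\ref{app:high}). A skeleton that resists them must spread its cost almost evenly over its links, and Zipf's law is incompatible with that.

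\subsection{The exponent $\phi$ exceeds $\sqrt2$}

Some bound on $\phi$ is needed in Theorem~\ref{thm:global}. For $N\geq2$, define
\[
\gamma_N=\frac{N^{\phi+1}\log N-(N-1)^{\phi+1}\log(N-1)}{N^\phi\log N}.
\]
Then $\gamma_2=2$, and $\gamma_N\leq\phi+1+1/\log N$ by the mean value theorem.

\begin{theorem}
\label{thm:traps}
Let $\phi>1$, $N\geq2$, and let $q_1,\dots,q_N$ be a probability distribution with
\begin{equation}
\phi(\phi+1)\,N\min_iq_i>\phi+\gamma_N .
\label{eq:trap}
\end{equation}
For every $\delta>0$ there are $n$, $m$ and a skeleton with synonyms such that $|p(s_i)-q_i|<\delta$ for $i\leq N$, and such that the skeleton is a strict local minimum of $\Omega$ for all $\lambda$ in an open interval around $1/2$. It is not a global minimum for these $\lambda$.
\end{theorem}

For $q_1=q_2=1/2$, Eq.~\ref{eq:trap} is $\phi>\sqrt2$. Theorems \ref{thm:global} and \ref{thm:traps} therefore classify all six values of $\phi$ explored by \citet{Carrera2021}. In the range $\lambda\leq1/2$, local minima that are not global do not exist for $\phi=0,0.5,1$ and do exist for $\phi=1.5,2,2.5$.

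Any finite list of positive probabilities satisfies Eq.~\ref{eq:trap} once $\phi$ is large enough. So these traps can hold the first $N$ ranks of Zipf's law, but they can equally hold any other profile. This does not conflict with Theorem~\ref{thm:zipf}, where $\phi$ and $\lambda$ are fixed and the law extends over all ranks. The construction is in Appendix~\ref{app:traps}.

\subsection{Counterparts are equally likely}

In the first model of the family, $p(r_j)=1/m$, the forms linked to $r_j$ are equally likely given $r_j$, and no counterpart may be left unlinked \citep{Ferrer2003}. This model is not a special case of Section~\ref{sec:model}, but a short argument of the same kind applies (Appendix~\ref{app:first}).

\begin{proposition}
\label{prop:first}
In the first model with $\lambda<1/2$, a local minimum has no synonyms, and any two of its linked forms satisfy
\[
p(s_i)/p(s_k)\leq4^{\lambda/(1-2\lambda)} .
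\]
\end{proposition}

Thus an $(\alpha,K)$-Zipfian local minimum has $V^\alpha\leq K\,4^{\lambda/(1-2\lambda)}$. At $\lambda=0.41$, where Zipf's law was first reported, word frequencies at a local minimum differ by a factor smaller than $24$, whatever the size of the system.

\section{Discussion}
\label{sec:discussion}

\subsection{The origins of Zipf's law}

The idea that minimization of $\Omega$ causes Zipf's law has been called the strong hypothesis \citep{Ferrer2018}. Earlier work showed that it cannot rest on global minima. Theorem~\ref{thm:global} shows that it cannot rest on local minima either, in the present model and for the parameters attributed to real language. For $\phi\leq1$ and $\lambda<1/2$, any state with more than one word that is seen in a descent simulation is a transient. At $\lambda=1/2$ a Zipfian lexicon without synonyms is at rest, but so is any other lexicon without synonyms.

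The obstacle is not the particular formula of $\Omega$. By Theorem~\ref{thm:mixture}, when $\phi\leq1$ no concave function of $p$ has a strict local minimum with two or more links. This covers every non-negative combination of $H(S)$, $H(R)$, $H(S|R)$, $H(R|S)$ and mean word length. A theory that wants a rich lexicon to be a strict local minimum must give up the concavity of the cost, this flesh, or the freedom to lose links.

Our results do not bear on derivations of the law in other settings, such as those of \citet{Corominas2011} and \citet{Salge2015}. They also leave room for the possibility, raised by \citet{Dickman2012}, that languages wander among suboptimal states and never come to rest.

\subsection{Vocabulary learning}

\citet{Carrera2021} compare two ways of attaching a new word, and neglect the loss of links in children. That comparison is unaffected, but our results add two things to it. First, the Zipfian vocabulary that they assume for older children cannot be held in place by $\Omega$ alone, under the conditions of Theorems \ref{thm:global} or \ref{thm:zipf} with $\lambda\neq1/2$. Second, for $\phi\leq1$ and $\lambda\leq1/2$, accepting a synonym may be the cheaper way to learn a word, yet a lexicon with a synonym can always be made cheaper by forgetting some link. Synonyms can be stable when $\phi>\sqrt2$.

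\subsection{Open problems}

We have not covered the whole phase space. Theorem~\ref{thm:zipf} leaves out exponents $\alpha<1$, the value $\lambda=1$, and the region where both $\lambda>1/2$ and $\phi>1$. We also do not know whether Theorem~\ref{thm:global} extends to $1<\phi\leq\sqrt2$. The question of most interest for language is probably a dynamical one: whether descent on $\Omega$, combined with a steady arrival of new words and meanings, has Zipf's law as a stationary state.

\begin{thebibliography}{99}

\bibitem[Carrera-Casado and Ferrer-i-Cancho(2021)]{Carrera2021}
Carrera-Casado D, Ferrer-i-Cancho R (2021) The advent and fall of a vocabulary learning bias from communicative efficiency. arXiv:2105.11519

\bibitem[Corominas-Murtra et~al.(2011)]{Corominas2011}
Corominas-Murtra B, Fortuny J, Sol\'e RV (2011) Emergence of Zipf's law in the evolution of communication. Physical Review E 83:036115

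\bibitem[Cottle et~al.(1992)]{Cottle1992}
Cottle RW, Pang JS, Stone RE (1992) The linear complementarity problem. Academic Press, Boston

\bibitem[Cover and Thomas(2006)]{Cover2006}
Cover TM, Thomas JA (2006) Elements of information theory, 2nd edn. Wiley, New York

\bibitem[Dickman et~al.(2012)]{Dickman2012}
Dickman R, Moloney NR, Altmann EG (2012) Analysis of an information-theoretic model for communication. Journal of Statistical Mechanics P12022, arXiv:1207.0238

\bibitem[Ferrer-i-Cancho(2005)]{Ferrer2005}
Ferrer-i-Cancho R (2005) Zipf's law from a communicative phase transition. European Physical Journal B 47:449--457

\bibitem[Ferrer-i-Cancho(2017)]{Ferrer2017}
Ferrer-i-Cancho R (2017) The optimality of attaching unlinked labels to unlinked meanings. Glottometrics 36:1--16

\bibitem[Ferrer-i-Cancho(2018)]{Ferrer2018}
Ferrer-i-Cancho R (2018) Optimization models of natural communication. Journal of Quantitative Linguistics 25:207--237

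\bibitem[Ferrer-i-Cancho and D\'iaz-Guilera(2007)]{Ferrer2007}
Ferrer-i-Cancho R, D\'iaz-Guilera A (2007) The global minima of the communicative energy of natural communication systems. Journal of Statistical Mechanics P06009

\bibitem[Ferrer-i-Cancho and Sol\'e(2003)]{Ferrer2003}
Ferrer-i-Cancho R, Sol\'e RV (2003) Least effort and the origins of scaling in human language. Proceedings of the National Academy of Sciences USA 100:788--791

\bibitem[Ferrer-i-Cancho and Vitevitch(2018)]{Vitevitch2018}
Ferrer-i-Cancho R, Vitevitch MS (2018) The origins of Zipf's meaning-frequency law. Journal of the Association for Information Science and Technology 69:1369--1379

\bibitem[Markman and Wachtel(1988)]{Markman1988}
Markman E, Wachtel G (1988) Children's use of mutual exclusivity to constrain the meanings of words. Cognitive Psychology 20:121--157

\bibitem[Prokopenko et~al.(2010)]{Prokopenko2010}
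Prokopenko M, Ay N, Obst O, Polani D (2010) Phase transitions in least-effort communications. Journal of Statistical Mechanics P11025

\bibitem[Salge et~al.(2015)]{Salge2015}
Salge C, Ay N, Polani D, Prokopenko M (2015) Zipf's law: balancing signal usage cost and communication efficiency. PLoS ONE 10:e0139475

\bibitem[Seoane and Sol\'e(2018)]{Seoane2018}
Seoane LF, Sol\'e R (2018) The morphospace of language networks. arXiv:1803.01934

\bibitem[Zipf(1945)]{Zipf1945}
Zipf GK (1945) The meaning-frequency relationship of words. Journal of General Psychology 33:251--256

\bibitem[Zipf(1949)]{Zipf1949}
Zipf GK (1949) Human behavior and the principle of least effort. Addison-Wesley, Cambridge, MA

\end{thebibliography}

\appendix

\section{The mathematical model in detail}
\label{app:model}

From information theory we use only standard facts: the grouping rule and the elementary bounds for entropy, and the non-negativity of relative entropy, which vanishes only for equal distributions \citep[Chapter 2]{Cover2006}.

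\subsection{The change in cost after a deletion}

For a link $e=(s_i,r_j)$, define
\[
u_i=-(1-2\lambda)\log p(s_i)-\Omega,\qquad
\ell_e=-\log p(s_i|r_j)\geq0,\qquad
g_e=w_e(u_i+\lambda\ell_e).
\]
Thus $g_e$ is the weighted excess of the cost of $e$ over the average, and $\sum_eg_e=0$ by Eq.~\ref{eq:cost2}. Suppose that $|E|\geq2$. Write each entropy after the deletion of $e$ as a cross entropy with respect to $p$ minus a relative entropy. With Eq.~\ref{eq:L}, this gives
\begin{equation}
W^e(\Omega^e-\Omega)=-(Lg)_e-(1-2\lambda)D^e_S-\lambda D^e_{S|R},
\label{eq:master}
\end{equation}
where
\[
D_S^e=\sum_ix_i^e\log\frac{p^e(s_i)}{p(s_i)}\geq0,\qquad
D^e_{S|R}=\sum_j\sum_iw^e_{ij}\log\frac{p^e(s_i|r_j)}{p(s_i|r_j)}\geq0 .
\]
Terms with zero weight are omitted. In $D^e_{S|R}$, the inner sum is non-negative for each $j$.

\subsection{Balanced deletions}

Given a vector $t\geq0$ indexed by $E$, put $\rho=Lt$. For $e=(s_i,r_j)$ we have $\rho_e=t_e+\sigma_e+\tau_e$, where
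\[
\sigma_e=d(\mu_i)\sum_{f\neq e\text{ at }s_i}t_f,\qquad
\tau_e=d(\omega_j)\sum_{f\neq e\text{ at }r_j}t_f .
\]
For $\phi\leq1$ and $k\geq2$, Bernoulli's inequality $(1+\frac1{k-1})^\phi\leq1+\frac{\phi}{k-1}$ gives
\begin{equation}
d(k)\leq\frac{\phi}{k-1+\phi}\leq\frac1k .
\label{eq:d}
\end{equation}

\begin{lemma}
\label{lem:balance}
Let $0\leq\phi\leq1$, let $X\subseteq E$, and let $0\leq b_e\leq1$ for $e\in X$. There is a vector $t\geq0$, vanishing outside $X$, such that $\rho_e\geq b_e$ for $e\in X$, with equality whenever $t_e>0$. Moreover, for every $e\in E$,
\[
\sigma_e,\tau_e\leq\frac{\phi}{1+\phi}\leq\frac12\qquad\text{and}\qquad\rho_e\leq1 .
\]
\end{lemma}

\begin{proof}
Existence follows from a standard argument for linear complementarity problems \citep{Cottle1992}. Minimize $\frac12t^TLt-\sum_{e\in X}b_et_e$ over the vectors $t\geq0$ that vanish outside $X$. A minimizer exists because $t^TLt\geq\sum_et_e^2$ for such vectors. Its first order conditions are the required relations between $\rho$ and $b$.

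Fix $e=(s_i,r_j)$ and write $d=d(\mu_i)$. Let $k\leq\mu_i-1$ be the number of links $f\neq e$ at $s_i$ with $t_f>0$, and let $T$ be the sum of these $t_f$. If $k=0$ then $\sigma_e=0$. Otherwise each such link satisfies $t_f+d(T-t_f)\leq\rho_f\leq1$. Summing over them,
\[
\sigma_e=dT\leq\frac{dk}{1+d(k-1)} .
\]
The right-hand side is non-decreasing in $k$ and in $d$. At $k=\mu_i-1$ and $d=\phi/(\mu_i-1+\phi)$ it equals $\phi/(1+\phi)$. The bound on $\tau_e$ is symmetric. Finally, $\rho_e=b_e\leq1$ if $t_e>0$, and $\rho_e=\sigma_e+\tau_e\leq1$ if $t_e=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mixture}}

Apply Lemma~\ref{lem:balance} with $X=E$ and $b_e=1$. Then $\rho_e=1$ for all $e$, and Eq.~\ref{eq:L} gives
\[
\sum_et_e\,w^e=\Big(\sum_et_e-1\Big)w .
\]
The left-hand side is non-negative and non-zero, because $t\neq0$ and $|E|\geq2$. Normalizing both sides proves the claim with $\pi_e$ proportional to $t_eW^e$.

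In the path with three links, the middle link has probability $2^\phi/(2^\phi+2)$, which exceeds $1/2$ if $\phi>1$. After any deletion its probability is $0$ or $1/2$. \qed

\subsection{Proof of Theorem \ref{thm:global}}

A skeleton that is not a global minimum has at least two links. Take the same $t$. As $L$ is symmetric, $\sum_et_e(Lg)_e=\sum_e\rho_eg_e=0$. Then Eq.~\ref{eq:master} gives
\[
\sum_et_eW^e(\Omega^e-\Omega)=-\sum_et_e\big[(1-2\lambda)D_S^e+\lambda D^e_{S|R}\big].
\]
It suffices to find one positive term in the sum on the right.

\emph{The case $\lambda=1/2$.} Some $r_j$ has $\omega_j\geq2$. If $t$ vanished on all its links, they would have $\rho_e=\sigma_e\leq1/2$. So $t_e>0$ for some $e=(s_i,r_j)$. Its deletion leaves $r_j$ linked and makes $p(s_i|r_j)$ zero. Hence $D^e_{S|R}>0$.

\emph{The case $\lambda<1/2$.} Now $V\geq2$. By the symmetric argument, every linked form has a link with $t_e>0$. Let $z_i=x_i/\mu_i^\phi$, and take distinct linked forms $s_i$ and $s_k$ with $z_i\leq z_k$. Delete a link $e=(s_i,r_j)$ with $t_e>0$. Then $x_i$ loses a fraction at least $\omega_j^\phi/z_i$ of its value. In contrast, $x_k$ loses a fraction at most $d(\omega_j)\omega_j^\phi/z_k$, which is smaller. So $p(s_i)/p(s_k)$ changes, and $D^e_S>0$. \qed

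\section{Zipf's law when $\lambda<1/2$}
\label{app:low}

In this appendix and the next, we suppose that Theorem~\ref{thm:zipf} fails. Then there is a sequence of $(\alpha,K)$-Zipfian local minima with $V\to\infty$. Asymptotic notation refers to that sequence, and constants may depend on $\alpha$, $K$, $\lambda$ and $\phi$. Eq.~\ref{eq:zipf} has the following consequences.
\begin{enumerate}
\item[(Z1)] If $\alpha=1$, then $p(s_i)=\Theta(1/(i\log V))$ and $H(S)=\Theta(\log V)$. The forms for which $\log p(s_i)$ lies in a given interval of length one have ranks within a bounded ratio. Their total probability is therefore $O(1/\log V)$, uniformly in the interval.
\item[(Z2)] If $\alpha>1$, then $p(s_i)=\Theta(i^{-\alpha})$, $H(S)=O(1)$ and $\sum_{i\geq k}p(s_i)=O(k^{1-\alpha})$.
\end{enumerate}
We will also use that $\mu_i^{\phi+1}\leq x_i\leq W$.

Here we prove case (i). By Theorem~\ref{thm:global} we may assume that $\phi>1$.

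\subsection{Three inequalities}

Let $G(s_i)$ and $G(r_j)$ be the sums of $g_e$ over the links at $s_i$ and at $r_j$. By the concavity of the logarithm, $\sum_jw_{ij}\log(y_j/w_{ij})\leq x_i\log(W/x_i)$. Hence
\begin{equation}
G(s_i)\leq x_i\big(u_i-\log p(s_i)\big).
\label{eq:form}
\end{equation}

\paragraph{Deletions.} For every link $e=(s_i,r_j)$ with $u_i\geq0$,
\begin{equation}
G(r_j)\leq-\frac{\omega_j}{2^\phi\phi}\,w_eu_i .
\label{eq:protect}
\end{equation}
Indeed, Eq.~\ref{eq:master} gives $(Lg)_e\leq0$ at a local minimum. All links at $s_i$ have $g\geq0$, so $g_e+d(\omega_j)(G(r_j)-g_e)\leq0$. If $\omega_j=1$, this forces $G(r_j)=g_e=0$ and $u_i=0$. If $\omega_j\geq2$, use $g_e\geq w_eu_i$, $1-d(\omega_j)\geq2^{-\phi}$ and $d(\omega_j)\leq\phi/\omega_j$.

\paragraph{Additions.} Let $d^+(k)=(1+1/k)^\phi-1$, so that $\phi/k\leq d^+(k)\leq2^\phi/k$. Let $s_i$ and $r_j$ be linked, but not to each other, and put $\hat w=[(\mu_i+1)(\omega_j+1)]^\phi$. Then, for every $T\geq0$,
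\begin{equation}
0\leq d^+(\mu_i)G(s_i)+d^+(\omega_j)G(r_j)+\hat w\,(u_i+1+T)+2^\phi y_j\exp(-T).
\label{eq:add}
\end{equation}
To see this, define
\begin{equation}
J(z_1,\dots,z_k)=\sum_lz_l\log\frac{z_1+\dots+z_k}{z_l},
\label{eq:J}
\end{equation}
so that $WH(S|R)$ is the sum over counterparts of $J$ applied to the weights of their links. Add the link $(s_i,r_j)$. It has weight $\hat w$. The weights of the old links at $s_i$ are multiplied by $1+d^+(\mu_i)$, and those at $r_j$ by $1+d^+(\omega_j)$. The latter now total some $\hat y\leq2^\phi y_j$. By the grouping rule, the new link adds $J(\hat y,\hat w)$ to the term of $r_j$. Bounding the remaining entropies by cross entropies with respect to $p$, and marking new values with a prime, we get
\[
W'(\Omega'-\Omega)\leq d^+(\mu_i)G(s_i)+d^+(\omega_j)G(r_j)+\hat wu_i+\lambda J(\hat y,\hat w).
\]
Finally, $\log z\leq z-1$ gives
$J(\hat y,\hat w)\leq\hat w+\hat w\log(1+\hat y/\hat w)\leq\hat w(1+T)+\hat y\exp(-T)$.

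\subsection{The case $\alpha=1$}

If $G(r_j)>0$, Eq.~\ref{eq:protect} shows that all forms $s_k$ linked to $r_j$ have $u_k<0$. As $H(S|r_j)\leq\log\omega_j$, we then have
\[
G(r_j)\leq\sum_kw_{kj}(\log\omega_j-|u_k|)\leq\omega_j\sum_kw_{kj}\exp(-|u_k|).
\]
Therefore, by (Z1),
\begin{equation}
\sum_{j:\,G(r_j)>0}d^+(\omega_j)G(r_j)\leq2^\phi\sum_kx_k\exp(-|u_k|)=o(W).
\label{eq:small}
\end{equation}

Fix a rank $i$. By (Z1) and Eq.~\ref{eq:cost2}, $\Omega=\Theta(\log V)$, so $x_i\Omega=\Theta(W)$ and $\log p(s_i)=o(\Omega)$. Take $T=\Omega/4$. For large $V$ we have $u_i+1+T\leq-\Omega/2$ and, by Eq.~\ref{eq:form}, $G(s_i)\leq-x_i\Omega/2$. Let $Y_i$ be the set of linked counterparts that are not linked to $s_i$. Summing Eq.~\ref{eq:add} over $Y_i$ and using Eq.~\ref{eq:small},
\[
\frac{\Omega}{2}\Big[\phi\,\frac{|Y_i|}{\mu_i}\,x_i+\sum_{r_j\in Y_i}(\mu_i\omega_j)^\phi\Big]=o(W)=o(x_i\Omega).
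\]
Let $m_0$ be the number of linked counterparts. The first term shows that $\mu_i\sim m_0$. The second shows that $x_i\sim\mu_i^\phi\sum_j\omega_j^\phi$, with the sum over all linked counterparts. Thus $x_i\sim m_0^\phi\sum_j\omega_j^\phi$ for every fixed $i$, and $p(s_i)/p(s_1)\to1$. For $i>K$ this contradicts Eq.~\ref{eq:zipf}.

\subsection{The case $\alpha>1$}

Now $0\leq\Omega\leq H(S)=O(1)$. So there is a fixed rank $i$ with $u_i\geq1$ for all large $V$, and $x_i=\Theta(W)$. We have $G(r_j)\geq-\Omega y_j$ for all $j$. Summing Eq.~\ref{eq:protect} over the links of $s_i$ gives
\[
\sum_j\omega_jw_{ij}\leq2^\phi\phi\,\Omega W=O(x_i).
\]
Hence there is a constant $C$ such that at least half of $x_i$ comes from counterparts of degree at most $C$. Let $Y$ be the set of those neighbors of $s_i$. From
\[
\mu_i^{\phi+1}\leq x_i\leq2|Y|(C\mu_i)^\phi
\]
and $|Y|\leq\mu_i$, both $|Y|$ and $\mu_i$ are $\Theta(W^{1/(\phi+1)})$. The rarest form has $\mu_V^{\phi+1}\leq x_V=O(WV^{-\alpha})$. So, for large $V$, some $r_j\in Y$ is not linked to $s_V$.

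Apply Eq.~\ref{eq:add} to $s_V$ and $r_j$ with $T=\log V$. We bound its four terms from above, writing $\theta=\phi/(\phi+1)$.
\begin{enumerate}
\item No counterpart has degree above $V$, so $x_V\leq\mu_V^{\phi+1}V^\phi$. Thus $x_V/\mu_V\leq(x_VV)^\theta$. By Eq.~\ref{eq:form}, the first term is at most $O(W^\theta V^{(1-\alpha)\theta}\log V)=o(W^\theta)$.
\item By Eq.~\ref{eq:protect} for the link $(s_i,r_j)$, the second term is at most $-2^{-\phi}\mu_i^\phi=-\Theta(W^\theta)$.
\item The third term is $O(\mu_V^\phi\log V)=O(W^\theta V^{-\alpha\theta}\log V)=o(W^\theta)$.
\item As $y_j\leq C^{\phi+1}W^\theta$, the fourth term is $O(W^\theta/V)$.
\end{enumerate}
The sum is negative for large $V$, a contradiction. This proves case (i). \qed

\section{Zipf's law when $\lambda>1/2$}
\label{app:high}

Here $1/2<\lambda<1$ and $0\leq\phi\leq1$. The symbols $\EE$ and $\PP$ refer to a link drawn according to $p$, so that $u$ and $\ell$ are random variables.

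\subsection{A margin in Lemma \ref{lem:balance}}

Call a link a \emph{leaf} if its counterpart has degree one. Call $e=(s_i,r_j)$ \emph{exceptional} if $\phi=1$, $\mu_i=2$ and the other link of $s_i$ ends at a counterpart of degree two. Let $\varepsilon=(1-\phi)/(2+2\phi)$ if $\phi<1$, and $\varepsilon=1/34$ if $\phi=1$.

\begin{lemma}
\label{lem:margin}
In Lemma~\ref{lem:balance}, suppose that $X$ contains all links that are not leaves and that $b\geq1-\varepsilon$ on $X$. If no leaf of $s_i$ is in $X$, then $\sigma_e\leq1/2-\varepsilon$ for every link $e$ of $s_i$ that is not exceptional.
\end{lemma}

\begin{proof}
For $\phi<1$ this is the bound of Lemma~\ref{lem:balance}. Let $\phi=1$, so that $d(k)=1/k$ for $k\geq2$. Consider a link $f\neq e$ at $s_i$ with $t_f>0$; if there is none, $\sigma_e=0$. Its counterpart has some degree $\omega\geq2$. Each of the other $\omega-1$ links $f'$ at that counterpart is in $X$, and so
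\[
t_{f'}+\tau_{f'}=\rho_{f'}-\sigma_{f'}\geq1/2-\varepsilon .
\]
The values $t_{f'}$ add up to $\omega\tau_f$, and $\tau_{f'}=\tau_f+(t_f-t_{f'})/\omega$. Averaging the inequality over $f'$ gives $2\tau_f+t_f/\omega\geq1/2-\varepsilon$. Together with $\rho_f\leq1$, this yields
\begin{equation}
\Big(1-\frac1{2\omega}\Big)t_f+\sigma_f\leq\frac34+\frac\varepsilon2 .
\label{eq:margin}
\end{equation}
If $\mu_i=2$, then $\omega\geq3$ and $\sigma_e=t_f/2\leq9/20+3\varepsilon/10\leq1/2-\varepsilon$.

If $\mu_i\geq3$, let there be $k\leq\mu_i-1$ such links $f$, and let $T$ be the sum of their $t_f$. Sum Eq.~\ref{eq:margin} over them, using $1-1/(2\omega)\geq3/4$ and $\sigma_f\geq(T-t_f)/\mu_i$. This gives
\[
\sigma_e=\frac T{\mu_i}\leq\frac{k(3+2\varepsilon)}{3\mu_i+4k-4}\leq\frac{(\mu_i-1)(3+2\varepsilon)}{7\mu_i-8}\leq\frac{6+4\varepsilon}{13}=\frac12-\varepsilon .\qedhere
\]
\end{proof}

\subsection{Local minima spread their cost evenly}

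For $e=(s_i,r_j)$, define
\[
\kappa^S_e=2\max_lp(r_l|s_i),\qquad\kappa^R_e=2\max_kp(s_k|r_j),
\]
and put $h^S_e=g_e-w_e\kappa^S_e$ and $h^R_e=g_e-w_e\kappa_e^R$. We claim that at a local minimum, for every link $e$,
\begin{equation}
(Lh^S)_e\leq-\lambda D^e_{S|R},\qquad (Lh^R)_e\leq-(1-\lambda)w_e .
\label{eq:two}
\end{equation}

For $0\leq z'\leq z$, let $\psi(z,z')=z'\log(z'/z)-z'+z$. Then $0\leq\psi(z,z')\leq(z-z')^2/z$ and $\psi(z,0)=z$. Put
\[
\Psi_x=\sum_i\psi(x_i,x^e_i),\qquad \Psi_y=\sum_j\psi(y_j,y^e_j),\qquad \Psi_w=\sum_f\psi(w_f,w^e_f)\geq w_e ,
\]
with sums over linked vertices and over links. Directly from the definitions, $D^e_{S|R}=\Psi_w-\Psi_y$ and $D_S^e=\Psi_x-\psi(W,W^e)\leq\Psi_x$. Exchanging the roles of forms and counterparts in the first identity shows that $\Psi_x\leq\Psi_w$.

By Eq.~\ref{eq:d}, one deletion removes from $x_i$ a fraction at most $\max_lp(r_l|s_i)+1/\mu_i\leq2\max_lp(r_l|s_i)$. The same holds for $y_j$ with the roles exchanged. Therefore
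\[
\Psi_x\leq\sum_fL_{ef}w_f\kappa^S_f,\qquad\Psi_y\leq\sum_fL_{ef}w_f\kappa_f^R .
\]
By Eq.~\ref{eq:master}, $(Lg)_e\leq(2\lambda-1)D^e_S-\lambda D^e_{S|R}$. The right-hand side is at most $\Psi_x-\lambda D^e_{S|R}$, and also at most $\Psi_y-(1-\lambda)\Psi_w$. This proves Eq.~\ref{eq:two}.

\begin{lemma}
\label{lem:even}
Let $(h,\kappa)$ be $(h^S,\kappa^S)$ or $(h^R,\kappa^R)$. If $Lh\leq0$, then $\sum_e|h_e|\leq CW\sqrt{\EE\kappa}$, where $C$ depends only on $\phi$.
\end{lemma}

\begin{proof}
Call a link \emph{negative} if $h_e<0$. Among the links of a form, a leaf has the smallest $\ell$ and the largest $\kappa$. So if a form has a negative link, all its leaves are negative. Apply Lemma~\ref{lem:balance} with $X$ the set of all links except the negative leaves. Take $b_e=1-\varepsilon$ on the negative links of $X$ and $b_e=1$ on the others. Then $\rho_e=1$ on all links that are not negative.

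Let $B$ be the set of negative exceptional links $e$ such that the other link $e'$ of the same form is not negative. Every negative link $e\notin B$ has $\rho_e\leq1-\varepsilon/2$. This is clear if $t_e>0$. If $t_e=0$, then $\rho_e\leq\sigma_e+1/2$. In that case either Lemma~\ref{lem:margin} applies, or $e$ is exceptional with $e'$ negative and $\sigma_e=t_{e'}/2\leq(1-\varepsilon)/2$.

As $\sum_eh_e=-W\EE\kappa$, we have
\[
0\geq t^TLh=\sum_e\rho_eh_e=-W\EE\kappa+\sum_{e\text{ negative}}(1-\rho_e)|h_e| .
\]
Hence the sum of $|h_e|$ over the negative links outside $B$ is at most $2W\EE\kappa/\varepsilon$.

Now let $e=(s_i,r_j)\in B$ and $e'=(s_i,r_{j'})$. Here $\phi=1$, $w_e=2\omega_j$, $w_{e'}=4$ and $y_j\geq\omega_j^2$. So $\ell_{e'}-\ell_e\leq\log(y_{j'}/w_e)\leq\sqrt{y_{j'}/w_e}$. From $h_{e'}\geq0$ we get $-u_i\leq\lambda\ell_{e'}$, and thus $|h_e|\leq w_e\kappa_e+\sqrt{w_ey_{j'}}$. Each counterpart occurs at most twice as $r_{j'}$. By the Cauchy--Schwarz inequality,
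\[
\sum_{e\in B}|h_e|\leq W\EE\kappa+\Big(2\sum_{\mu_i=2}x_i\ \sum_{\omega_j=2}y_j\Big)^{1/2}.
\]
We have $\kappa^S\geq1$ at forms of degree two and $\kappa^R\geq1$ at counterparts of degree two. So one of the last two sums is at most $W\EE\kappa$, and the other is at most $W$.

Finally, $\sum_eh_e\leq0$, so $\sum_e|h_e|$ is at most twice the sum over the negative links. As $\EE\kappa\leq2$, the lemma follows.
\end{proof}

By Eq.~\ref{eq:d}, the column sums of $L$ are at most $3$, so $\sum_e|(Lh)_e|\leq3\sum_e|h_e|$. Also, for $e=(s_i,r_j)$ with $q=p(s_i|r_j)<1$, the term of $r_j$ in $D^e_{S|R}$ is
\[
(1-d(\omega_j))(1-q)\,y_j\log\frac1{1-q}\geq\frac12\,w_e(1-q).
\]
Applying Lemma~\ref{lem:even}, and summing each inequality of Eq.~\ref{eq:two} over $e$, we obtain
\begin{align}
\EE|u+\lambda\ell|&=O\big(\sqrt{\EE\kappa^S}\big),\label{eq:a}\\
\EE[1-\exp(-\ell)]&=O\big(\sqrt{\EE\kappa^S}\big),\label{eq:b}\\
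1-\lambda&=O\big(\sqrt{\EE\kappa^R}\big).\label{eq:c}
\end{align}

\subsection{The case $\alpha=1$}

By (Z1), $\PP(|u|\leq T)\to0$ for every fixed $T$. By Eq.~\ref{eq:a}, $u+\lambda\ell$ is bounded in probability. Hence $\PP(\ell\leq T)\to0$ for every fixed $T$. Separating the counterparts with $\max_ip(s_i|r_j)<\exp(-T)$ from the rest,
\[
\EE\kappa^R=2\sum_j\max_ip(s_i,r_j)\leq2\exp(-T)+2\,\PP(\ell\leq T).
\]
So $\EE\kappa^R\to0$, which contradicts Eq.~\ref{eq:c}.

\subsection{The case $\alpha>1$}

We first show that $\max_ew_e/W\to0$. Otherwise, along a subsequence, there is a link with end degrees $\mu$ and $\omega$ such that $(\mu\omega)^\phi\geq\eta W$, for a fixed $\eta>0$. From $\mu^{\phi+1}\leq W$ we get $\mu\leq\omega^\phi/\eta$. As $\phi\leq1$, it follows that $\mu^\phi\leq\omega/\eta$, and so
\[
\omega^{\phi+1}\geq\eta(\mu\omega)^\phi\geq\eta^2W\geq\eta^2V .
\]
In particular, $\omega\to\infty$. At least $\omega/2$ of the forms linked to that counterpart have rank at least $\omega/2$, and each has $x_k\geq\omega^\phi$. Their total probability is at least $\eta^2/2$, contrary to (Z2).

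By the tail bound in (Z2), it follows that $\EE\kappa^S=2\sum_i\max_jp(s_i,r_j)\to0$. By Eqs.~\ref{eq:b} and \ref{eq:a}, first $\ell$ and then $u$ tend to zero in probability. Each fixed rank has probability bounded away from zero, so $u_i\to0$ for every fixed $i$. But $u_1-u_i\geq(2\lambda-1)\log(i^\alpha/K)>0$ for $i>K$. This contradiction proves case (ii). \qed

\section{Local minima that are not global}
\label{app:traps}

To prove Theorem~\ref{thm:traps} it suffices to treat $\lambda=1/2$, where $\Omega=H(S|R)/2$ and a skeleton with synonyms is not a global minimum. The conclusions then amount to finitely many strict inequalities, which persist for $\lambda$ near $1/2$.

\subsection{The construction}

By Eq.~\ref{eq:trap} we can choose $\eta$, slightly below $\phi/(\phi+1)$, such that
\begin{equation}
\frac{\phi}{\phi+2^{\phi+1}-1}<\eta<\frac\phi{\phi+1}
\qquad\text{and}\qquad
\frac{\phi Nq_i}{1-\eta}>\phi+\gamma_N\ \text{ for all }i .
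\label{eq:eta}
\end{equation}
Fix $a$ with $\phi/(\phi+1)<a<1$. For an integer $Q\to\infty$, put
\[
\omega=\lceil Q^a\rceil,\qquad
\xi=\phi\,\omega^\phi\log Q,\qquad
v=(NQ)^\phi\log N,\qquad
\nu=\frac{\eta NQv}{(1-\eta)\,\omega\xi}.
\]
The skeleton has $N$ \emph{core} forms and $Q$ \emph{shared} counterparts, each linked to all core forms. The core form $s_i$ also has $\lceil q_i\nu\rceil$ counterparts of its own, its \emph{homes}. Each home is linked to its core form and to $\omega-1$ forms of degree one, its \emph{satellites}. There are no other forms or counterparts.

As $\nu=\Theta(Q^{(\phi+1)(1-a)}/\log Q)$, we have $\nu\to\infty$, $\nu=o(Q)$ and $\nu\omega^\phi/Q\to\infty$. Thus every core form has degree $\sim Q$, and every home has weight $y_j\sim y:=(Q\omega)^\phi$, almost all of it on its core link. The shared counterparts have total weight $O(Q^{\phi+1})=o(\nu y)$. Hence $W\sim\nu y$ and $p(s_i)\to q_i$.

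Let $J_j$ be the value of $J$ (Eq.~\ref{eq:J}) on the links of $r_j$, and let $H=H(S|R)=\sum_jJ_j/W$. A home has $J_j\sim\omega\xi$ and a shared counterpart has $J_j\sim Nv$. Therefore
\begin{equation}
HW\sim\frac{NQv}{1-\eta},\qquad Hy\sim\frac{\omega\xi}{\eta},\qquad H\to0 .
\label{eq:H}
\end{equation}

\subsection{The mutations}

Keep $H$ fixed at its present value and let $F=\sum_j(J_j-Hy_j)$. A mutation raises $H(S|R)$ if and only if it raises $F$. We use that $J$ is homogeneous of degree one and that $\partial J/\partial z_l=\log((z_1+\dots+z_k)/z_l)\geq0$.

First consider the effect on the other links of a core form $s_i$ when its degree changes by $\pm1$. Their weights change by a fraction $\sim\pm\phi/Q$. The $J_j$ of the shared counterparts change by $\sim\pm\phi v$ in total. Those of the homes change by $O(\nu\omega^{\phi+1}/Q)=o(v)$. The term $H\sum_jy_j$ changes by $\sim\pm\phi q_iHW/Q$. By Eq.~\ref{eq:H}, the net effect on $F$ is
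\begin{equation}
\mp\,\phi v\Big(\frac{Nq_i}{1-\eta}-1\Big)+o(v).
\label{eq:degree}
\end{equation}

There are six kinds of mutation.
\begin{enumerate}
\item \emph{Deleting a link between $s_i$ and a shared counterpart.} Its $J_j$ falls by $\sim\gamma_Nv$, and its $Hy_j$ is $o(v)$. With Eq.~\ref{eq:degree}, $F$ changes by
$\big(\frac{\phi Nq_i}{1-\eta}-\phi-\gamma_N+o(1)\big)v$.

\item \emph{Deleting the link of a satellite.} At its home, $J_j$ falls by $\sim(\phi+1)\xi$ and $y_j$ falls by $\sim\phi y/\omega$. So $F$ changes by $(\phi/\eta-\phi-1+o(1))\xi$.

\item \emph{Deleting the link between a core form and a home.} The term of the home goes from $\sim-(1/\eta-1)\omega\xi$ to $(\omega-1)^{\phi+1}(\log(\omega-1)-H)>0$. The other changes are $O(v)=o(\omega\xi)$.

\item \emph{Linking a core form to a home of another core form.} The $J_j$ of that home becomes at least $(2\log2+o(1))y$. Its old value and all other changes are $O(Hy+v)=o(y)$.

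\item \emph{Linking a satellite to a second home.} At the old home, $J_j$ grows by $\sim(2^\phi-1)\xi$ and $Hy_j$ by $o(\xi)$. At the new home, $J_j$ grows by $\sim(\phi+2^\phi)\xi$ and $y_j$ by $\sim\phi y/\omega$. So $F$ changes by $(\phi+2^{\phi+1}-1-\phi/\eta+o(1))\xi$.

\item \emph{Linking a satellite to a shared counterpart.} The term of its home grows, as in the previous case. At the shared counterpart, $J_j\sim Nv$ is multiplied by at least $(1+1/N)^\phi$, while $Hy_j$ remains $o(v)$.
\end{enumerate}
For large $Q$ the change is positive in every case, by Eq.~\ref{eq:eta} in cases 1, 2 and 5. \qed

\section{The first model}
\label{app:first}

We prove Proposition~\ref{prop:first}. If $\omega_j\geq2$, then $p$ is the uniform average of $p^e$ over the links $e$ of $r_j$, and each of these deletions changes the distribution of forms. As $H(S)$ is strictly concave in that distribution and $H(S|R)$ is concave in $p$, one of them lowers $\Omega$. So a local minimum has no synonyms, and $p(s_i)=\mu_i/m$.

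Now take distinct linked forms $s_i$ and $s_k$, and link $s_i$ to a counterpart of $s_k$. With $\chi(z)=z\log z$, the change in $m\Omega$ is
\[
\lambda\log2-(1-2\lambda)\big[\chi(\mu_i+\tfrac12)-\chi(\mu_i)+\chi(\mu_k-\tfrac12)-\chi(\mu_k)\big].
\]
By the convexity of $\chi$, the bracket is at least $\frac12\log(\mu_i/\mu_k)$. The change is non-negative at a local minimum, so $\mu_i/\mu_k\leq4^{\lambda/(1-2\lambda)}$. \qed

\end{document}
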